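\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Rapid Mixing\\ for Coordinate Hit-and-Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate Hit-and-Run (CHAR) is the Gibbs sampler for the uniform distribution on a convex body $K\subset\R^n$. Suppose that $K$ contains a unit ball and has mean squared distance $R^2$ from its centroid. Laddha and Vempala proved that, from an $M$-warm start, CHAR comes within total variation distance $\varepsilon$ of uniform in $O(M^2R^2n^9\varepsilon^{-2}\log(2M/\varepsilon))$ steps. We give a short, self-contained proof of their theorem, with the smaller bound $O(R^2n^5\log(2M/\varepsilon))$. The proof takes one small step along the Knothe map, damped by the distance to the boundary, and applies the Cauchy--Schwarz and AM--GM inequalities. It uses no isoperimetry, no conductance and no decomposition of $K$.
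\end{abstract}

\section{Introduction}

Random walks are the standard way to sample from a convex body in high dimension. The Ball Walk and Hit-and-Run have long been known to mix in polynomial time \cite{KLS97,LV06}. The Gibbs sampler \cite{Turchin} is older and its steps are cheaper, but it moves only along the axes, and its analysis came much later \cite{LV,NS}. This paper gives an elementary proof that it mixes rapidly.

\paragraph{Coordinate Hit-and-Run.} Let $K\subset\R^n$ be a convex body, $\pi$ the uniform distribution on $K$, and $e_1,\dots,e_n$ the standard basis. An \emph{$i$-chord} is a set $K\cap(x+\R e_i)$ with $x\in K$. The walk is given in Algorithm~\ref{alg:char}.

\begin{algorithm}[ht]
\caption{Coordinate Hit-and-Run (CHAR)}\label{alg:char}
\textbf{Input:} a point $x\in K$ and a number of steps $m$.

\For{$k=1,\dots,m$}{
Draw $i$ uniformly from $\{1,\dots,n\}$.

Replace $x$ by a uniform point of the $i$-chord through $x$.
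}
\textbf{Output:} $x$.
\end{algorithm}

We prove the following. Its last assertion is the main theorem of Laddha and Vempala \cite{LV}, with their constant.

\begin{theorem}\label{thm:mixing}
Suppose that the convex body $K\subset\R^n$ contains a unit ball, and let $R^2=\int|x-z_K|^2\,d\pi(x)$, where $z_K$ is the centroid. Start CHAR from a distribution $\sigma$ that is $M$-warm with respect to $\pi$. Then its distribution $\sigma^m$ after $m$ steps satisfies
\begin{equation}\label{eq:main}
d_{TV}(\sigma^m,\pi)\le\frac{\sqrt M}{2}\exp\left(-\frac{m}{2^{16}\,n^5R^2}\right).
\end{equation}
In particular, for every $\varepsilon>0$, we have $d_{TV}(\sigma^m,\pi)<\varepsilon$ whenever
\begin{equation}\label{eq:LV}
m>7\cdot10^4\cdot\frac{M^2R^2n^9}{\varepsilon^2}\log\left(\frac{2M}{\varepsilon}\right).
\end{equation}
\end{theorem}

The proof in \cite{LV} tiles $K$ with cubes, combines an isoperimetric inequality in each cube with the Euclidean isoperimetry of \cite{KLS95}, and concludes by $s$-conductance \cite{LS93}. The independent analysis of Narayanan and Srivastava \cite{NS} also rests on isoperimetry and conductance. So does that of Narayanan, Rajaraman and Srivastava \cite{NRS}, who used Whitney cubes to obtain logarithmic dependence on $M/\varepsilon$.

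There are two more recent approaches. Fernandez \cite{Fer} bounds the conductance by routing mass along coordinate paths, first through dyadic shells and then along a discretized Brenier map. Kook and Vempala \cite{KV} prove a spectral gap of $\Omega(1/(n^3C_{\rm PI}))$, where $C_{\rm PI}$ is the Poincar\'e constant of $\pi$. They pass from the gap to the Babu\v{s}ka--Aziz constant of the divergence equation, from there to a weighted Poincar\'e constant, and from there to $C_{\rm PI}$, using the equivalence of the $L^1$ and $L^2$ Poincar\'e inequalities for log-concave measures. Combined with $C_{\rm PI}=O(R^2)$, which follows from \cite{KLS95}, their result gives $n^3R^2$ where \eqref{eq:main} has $n^5R^2$. Thus Theorem~\ref{thm:mixing} is not the best known bound in terms of $R$. Our contribution is a proof that needs none of this machinery.

The heart of the proof is a variance inequality. Write $P_ig(x)$ for the average of a function $g$ over the $i$-chord through $x$, and $\norm{\cdot}$ for the norm of $L^2(\pi)$.

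\begin{restatable}{theorem}{variance}\label{thm:var}
Suppose that the convex body $K\subset\R^n$ contains a unit ball and lies in an axis-aligned cube of side $D$. If $g$ is a bounded Borel function on $K$ with $\pi(g=0)\ge1/2$, then
\[
\sum_{i=1}^n\norm{g-P_ig}^2\ge\frac{\norm{g}^2}{2^{11}\,n^2D^2}.
\]
\end{restatable}

The idea is as follows. By Cauchy--Schwarz, $P_i$ shrinks $g$ if each $i$-chord has an increasing map into itself that stretches the places where $g^2$ is large. The Knothe map $T$, which spreads the density $g^2$ uniformly over $K$, supplies such stretching. However, moving a single coordinate of $x$ towards $T(x)$ can take us out of $K$. We therefore multiply the displacement $T(x)-x$ by $\rho(x)$, a truncated distance to the boundary. This adds the term $\nabla\rho(x)\cdot(T(x)-x)$ to the total stretch. Since $\rho$ is concave, the new term is at least $\rho(T(x))-\rho(x)$, and we can integrate this because $T(x)$ is uniformly distributed.

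The closest earlier argument is that of Ascolani, Lavenant and Zanella \cite{ALZ}, who analyze Gibbs sampling by moving one coordinate part of the way along the Knothe map. We take this idea from them. They prove entropy contraction under a smoothness assumption that excludes general convex bodies. Certifying the gap of CHAR by the diagonal derivatives of a vector field that vanishes on $\partial K$ is an idea of \cite{KV}, where the distance to the boundary also appears as a weight. Applying AM--GM to a triangular map goes back to Knothe \cite{Knothe} and Gromov \cite{Gromov}. Pairing a Jacobian equation with a tangent-plane inequality is familiar from transport proofs of functional inequalities \cite{CE}. To our knowledge, the damped map and the cancellation it produces, in \eqref{eq:sum} and \eqref{eq:cancel} below, are new.

\subsection{Preliminaries.}

We write $|\cdot|$ for the Euclidean norm, $\partial_i$ for the pointwise partial derivative, and $x_{<i}$ and $x_{\le i}$ for the first $i-1$ and the first $i$ coordinates of $x$.
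\begin{itemize}
\item \textbf{Markov operator}: $P_i$ is the conditional expectation under $\pi$ given all coordinates but the $i$th. It is an orthogonal projection in $L^2(\pi)$, and it preserves integrals and nonnegativity. The transition operator of CHAR is $P=\frac1n\sum_iP_i$, which is self-adjoint and positive semidefinite. If $\sigma$ has density $h$ with respect to $\pi$, then $\sigma^m$ has density $P^mh$.
\item \textbf{Spectral gap}: Let
\[
\cE(g)=\sum_i\norm{g-P_ig}^2=\sum_i\left(\norm{g}^2-\norm{P_ig}^2\right)=n\,\langle g,(I-P)g\rangle.
\]
The spectral gap $\gamma$ is the infimum of $\cE(h)/(n\Var_\pi h)$ over nonconstant $h\in L^2(\pi)$. Since $P$ is positive semidefinite, its norm on functions of mean zero is $1-\gamma$.
\item \textbf{Warm start}: $\sigma$ is $M$-warm if $\sigma(A)\le M\pi(A)$ for all measurable $A$. Equivalently, its density with respect to $\pi$ is at most $M$. Necessarily $M\ge1$.
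\item \textbf{Differentiation}: Monotone functions of one variable and concave functions are differentiable almost everywhere. If $\varphi$ is nondecreasing on $[\alpha,\beta]$, then $\int_\alpha^\beta\varphi'\le\varphi(\beta)-\varphi(\alpha)$.
\end{itemize}

\section{The variance inequality}

We need two standard objects. The first is the map of Knothe and Rosenblatt \cite{Knothe,Ros}, which matches conditional quantiles one coordinate at a time. We include its construction to show that the density need not be smooth or positive.

\begin{lemma}[Knothe map]\label{lem:knothe}
Let $f\ge0$ be a bounded Borel function on $K$ with $\int f\,d\pi=1$. There is a Borel map $T:K\to K$ such that
\begin{enumerate}
\item[(a)] $T_i(x)$ is nondecreasing in $x_i$, for each $i$;
\item[(b)] if $X$ has law $f\,d\pi$, then $T(X)$ has law $\pi$;
\item[(c)] $\prod_i\partial_iT_i=f$ almost everywhere on $\{f>0\}$.
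\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_i$ and $q_i$ be the Lebesgue densities of the first $i$ coordinates under $f\,d\pi$ and $\pi$, obtained by integrating out the others, with $p_0=q_0=1$. Let $K_i$ be the projection of $K$ to these coordinates. As $q_i$ is the normalized volume of a section of $K$, it is positive and continuous in the interior of $K_i$.

Define the coordinates of $y=T(x)$ in order: $y_i$ is the least number with $y_{\le i}\in K_i$ and
\begin{equation}\label{eq:knothe}
p_{i-1}(x_{<i})\int_{-\infty}^{y_i}q_i(y_{<i},s)\,ds=q_{i-1}(y_{<i})\int_{-\infty}^{x_i}p_i(x_{<i},s)\,ds.
\end{equation}
It exists by the intermediate value theorem. It is a Borel function of $x_{\le i}$, nondecreasing in $x_i$, which gives (a).

Let $Y=T(X)$, and assume inductively that $Y_{<i}$ has density $q_{i-1}$. Divide \eqref{eq:knothe} by $p_{i-1}(X_{<i})\,q_{i-1}(Y_{<i})$, which is almost surely positive. Given $X_{<i}$, the right side is then uniform on $[0,1]$, so $Y_i$ has conditional density $q_i(Y_{<i},\cdot)/q_{i-1}(Y_{<i})$. Hence $Y_{\le i}$ has density $q_i$, and (b) follows.

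For almost every $x$ with $f(x)>0$, all the $p_i(x_{\le i})$ are positive and, by (b), $y$ is interior to $K$. Differentiating \eqref{eq:knothe} in $x_i$ gives, at almost every such point,
\[
\partial_iT_i(x)=\frac{p_i(x_{\le i})}{p_{i-1}(x_{<i})}\cdot\frac{q_{i-1}(y_{<i})}{q_i(y_{\le i})}.
\]
The product over $i$ telescopes to $p_n(x)/q_n(y)=f(x)$.
\end{proof}

The second object is the damping factor
\[
\rho(x)=\min\left\{\dist(x,\partial K),\ \frac1{2n}\right\},\qquad x\in K.
\]
It vanishes on $\partial K$. It is concave and $1$-Lipschitz, because $\dist(x,\partial K)$ is the infimum of the distances to the supporting hyperplanes, each of which is affine on $K$.

\begin{lemma}[Average depth]\label{lem:depth}
If $K$ contains a unit ball and $\pi(Z)\ge1/2$, then $\int_Z\rho\,d\pi\ge\frac1{8n}$.
\end{lemma}

\begin{proof}
Center the ball $B$ at the origin, and let $0\le s\le\frac1{2n}$. Since $(1-s)K+sB\subseteq K$, we have $\rho\ge s$ on $(1-s)K$, a set of measure $(1-s)^n\ge1-ns$. Therefore
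\[
\int_Z\rho\,d\pi=\int_0^{1/(2n)}\pi\big(Z\cap\{\rho\ge s\}\big)\,ds\ge\int_0^{1/(2n)}\left(\frac12-ns\right)ds=\frac1{8n}.\qedhere
\]
\end{proof}

With these in hand we return to Theorem~\ref{thm:var}.

\variance*

\begin{proof}
We may assume $\norm{g}=1$. Let $T$ be the map of Lemma~\ref{lem:knothe} for $f=g^2$. Note that $D\ge2$ and that $|T_i(x)-x_i|\le D$ on $K$. Set
\[
t=\frac{1}{128\,nD^2},\qquad\Phi(x)=x+t\,\rho(x)\,(T(x)-x).
\]
Almost everywhere, $\Phi$ has diagonal derivatives
\begin{equation}\label{eq:w}
w_i:=\partial_i\Phi_i=1+t\,\big[\rho\cdot(\partial_iT_i-1)+\partial_i\rho\cdot(T_i-x_i)\big].
\end{equation}

\textbf{Step 1: along a chord.} Parametrize an $i$-chord by $s=x_i\in[\alpha,\beta]$. For $s<s'$ we have $T_i(s')\ge T_i(s)$, so
\begin{align*}
\rho(s')(T_i(s')-s')-\rho(s)(T_i(s)-s)&\ge(\rho(s')-\rho(s))(T_i(s)-s)-\rho(s')(s'-s)\\
&\ge-(D+1)(s'-s).
\end{align*}
As $t(D+1)\le1/2$, the function $\Phi_i$ is increasing on the chord and $w_i\ge1/2$. It fixes $\alpha$ and $\beta$, where $\rho=0$. Hence $\int_\alpha^\beta w_i\le\beta-\alpha$, that is, $P_iw_i\le1$. By Cauchy--Schwarz,
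\[
(P_ig)^2\le P_i(g^2/w_i)\cdot P_iw_i\le P_i(f/w_i).
\]
Integrating gives $\norm{P_ig}^2\le\int(f/w_i)\,d\pi$, and so
\begin{equation}\label{eq:chord}
\cE(g)\ge\int f\cdot\sum_i\left(1-\frac1{w_i}\right)d\pi.
\end{equation}

\textbf{Step 2: at a point.} Fix an interior point $x$ with $f(x)>0$ at which $\rho$ is differentiable and Lemma~\ref{lem:knothe}(c) holds. The $n+1$ positive numbers $\partial_1T_1,\dots,\partial_nT_n,1/f$ have product $1$, so by AM--GM their sum is at least $n+1$. Scale them down by a common factor until the sum equals $n+1$, and call the first $n$ of them $a_1,\dots,a_n$. Then
\[
0\le a_i\le\partial_iT_i\qquad\text{and}\qquad n+1-\frac1f\le\sum_ia_i\le n+1.
\]
Let $u_i=\rho\cdot(a_i-1)+\partial_i\rho\cdot(T_i-x_i)$, so that $w_i\ge1+tu_i$ by \eqref{eq:w}. The vector $u$ is bounded:
\[
|u|\le\rho\sum_i(a_i+1)+D\,|\nabla\rho|\le\frac{2n+1}{2n}+D\le2D.
\]
Concavity of $\rho$ gives $\nabla\rho(x)\cdot(T(x)-x)\ge\rho(T(x))-\rho(x)$, and hence
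\begin{equation}\label{eq:sum}
\sum_iu_i\ge\rho\cdot\left(1-\frac1f\right)+\rho\circ T-\rho=\rho\circ T-\frac\rho f.
\end{equation}
Now $|tu_i|\le2tD\le1/2$, and $1-\frac1{1+z}=z-\frac{z^2}{1+z}\ge z-2z^2$ for $z\ge-1/2$. Therefore
\begin{equation}\label{eq:point}
\sum_i\left(1-\frac1{w_i}\right)\ge t\sum_iu_i-2t^2|u|^2\ge t\left(\rho\circ T-\frac\rho f\right)-8t^2D^2.
\end{equation}

\textbf{Step 3: integration.} By Lemma~\ref{lem:knothe}(b) and Lemma~\ref{lem:depth},
\begin{equation}\label{eq:cancel}
\int_{\{f>0\}}f\cdot\left(\rho\circ T-\frac\rho f\right)d\pi=\int\rho\,d\pi-\int_{\{f>0\}}\rho\,d\pi=\int_{\{f=0\}}\rho\,d\pi\ge\frac1{8n}.
\end{equation}
Substituting \eqref{eq:point} into \eqref{eq:chord} and using \eqref{eq:cancel}, we obtain
\[
\cE(g)\ge\frac t{8n}-8t^2D^2=\frac{t}{16n}=\frac1{2^{11}\,n^2D^2}.\qedhere
\]
\end{proof}

\section{Spectral gap}

The usual device of splitting a function at its median turns Theorem~\ref{thm:var} into a bound on the gap.

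\begin{theorem}\label{thm:gap}
If the convex body $K\subset\R^n$ contains a unit ball and lies in an axis-aligned cube of side $D$, then CHAR on $K$ has spectral gap $\gamma\ge1/(2^{11}n^3D^2)$.
\end{theorem}

\begin{proof}
Bounded Borel functions are dense in $L^2(\pi)$, so it suffices to consider such a function $h$. Let $c$ be a median of $h$, and let $g_+,g_-\ge0$ be the positive and negative parts of $h-c$. Each vanishes on at least half of $K$. Since $g_+g_-=0$ and $Pg_-\ge0$, Theorem~\ref{thm:var} gives
\[
\cE(h)=\cE(g_+)+\cE(g_-)+2n\,\langle g_+,Pg_-\rangle\ge\frac{\norm{h-c}^2}{2^{11}n^2D^2}\ge\frac{\Var_\pi h}{2^{11}n^2D^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
We first check the well-known fact that $K$ has radius $O(nR)$; see \cite[Theorem 4.1]{KLS95} for a sharp form. Let $y\in K$ and $s=\frac1{2n}$. The set $(1-s)K+sy\subseteq K$ has measure $(1-s)^n\ge1/2$ and centroid $z_K+s(y-z_K)$. Jensen's inequality on this set gives $R^2\ge\frac12s^2|y-z_K|^2$, that is, $|y-z_K|^2\le8n^2R^2$. So Theorem~\ref{thm:gap} applies with $D^2=32n^2R^2$, and $\gamma\ge1/(2^{16}n^5R^2)$.

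The density $h$ of $\sigma$ has mean $1$ and satisfies $0\le h\le M$, so $\norm{h-1}^2\le M$. Thus
\[
d_{TV}(\sigma^m,\pi)=\frac12\int|P^m(h-1)|\,d\pi\le\frac12(1-\gamma)^m\norm{h-1}\le\frac{\sqrt M}2\,e^{-\gamma m},
\]
which proves \eqref{eq:main}.

The last assertion is trivial for $\varepsilon>1$. For $\varepsilon\le1$, condition \eqref{eq:LV} implies $m>2^{16}n^5R^2\log(2M/\varepsilon)$, because $M\ge1$ and $2^{16}<7\cdot10^4$. Then \eqref{eq:main} gives $d_{TV}(\sigma^m,\pi)\le\varepsilon/(4\sqrt M)<\varepsilon$.
\end{proof}

\section{Lower bound}

The proof of Theorem~\ref{thm:mixing} is complete. We close by noting that Theorem~\ref{thm:gap} is optimal up to its constant. The example is a slanted cylinder, as in \cite{LV,Fer}.

\begin{theorem}
For $n\ge2$ and $D\ge4$, some convex body satisfying the hypotheses of Theorem~\ref{thm:gap} has relaxation time $1/\gamma\ge n^3D^2/192$.
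\end{theorem}

\begin{proof}
Let $h(x)=\frac1n\sum_jx_j$ and
\[
K=\Big\{x\in\R^n:\ |h(x)|\le D/4,\ \ \sum_i(x_i-h(x))^2\le1\Big\}.
\]
This body contains the unit ball and lies in $[-D/2,D/2]^n$. Under $\pi$, the value of $h$ is uniform on $[-D/4,D/4]$, so $\Var_\pi h=D^2/48$. The function $h-\frac{x_i-h}{n-1}=\frac1{n-1}\sum_{j\ne i}x_j$ does not depend on $x_i$, and $P_ih$ is the closest such function to $h$. Hence
\[
\cE(h)\le\sum_i\frac{\norm{x_i-h}^2}{(n-1)^2}\le\frac1{(n-1)^2}\le\frac4{n^2},
\]
and $\gamma\le\cE(h)/(n\Var_\pi h)\le192/(n^3D^2)$.
\end{proof}

\end{document}
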